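# Limits of the variance reduction for the log-rank test in studies randomized by Pocock and Simon minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balancing the treatment arms on prognostic factors usually reduces the null variance of the log-rank statistic. The robust test of Ye and Shao, extended to minimization by Johnson, Gekhtman and Kuznetsova, converts this reduction into power. With enough strong factors, stratified randomization can remove almost all of the asymptotic variance. We prove that minimization on independent binary factors with equally prevalent levels cannot.

With complete follow-up and any fixed bias $1/2<p<1$, the smallest possible ratio of the variance to that under complete randomization tends to $0.184\ldots$ as the number of factors grows. In this limit the robust test divides the required sample size by at most about 5.43, and a Cox model without interactions attains the bound. If censoring independent of the factors, treatment and survival is allowed, the smallest ratio eventually lies between 0.0195 and 0.0198. We also obtain an asymptotically sharp bound for rare events. For independent factors whose levels all have prevalence at least $q$, and complete follow-up, we prove a lower bound polynomial in $q$ and show that polynomial decay occurs.

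**Keywords:** minimization, log-rank test, robust tests, Type I error, lower bounds, asymptotic relative efficiency

## 1. Introduction

Trials with a time-to-event endpoint are usually randomized so that the arms are balanced on known prognostic factors. Stratified randomization balances every combination of factor levels. Minimization, due to Taves [1] and Pocock and Simon [2], balances only the margins and is preferred when the factors are numerous. Marginal balance is often considered sufficient when the factors do not interact.

Ye and Shao [3] derived the null distribution of the log-rank statistic under stratified randomization. Its variance is a fraction $R$ of the variance under complete randomization, which makes the usual test conservative. They also constructed a robust test that uses the correct variance. The sample size required by that test is proportional to $R$.

Johnson, Gekhtman and Kuznetsova [4] carried this approach over to minimization. They showed that $R\le1$ if the asymptotic covariance matrix of the normalized within-stratum imbalances has no eigenvalue above 1, and supported this condition by simulation for biases of at least 0.8. Their survival simulations use independent binary factors with equally prevalent levels. In one of them $R$ is about 0.48, and the variance correction raises the power from 60% to 87%.

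Other work has concentrated on the covariance matrix and on upper bounds for the variance. Hu and Zhang [5] proved that the diagonal of the matrix is positive. Zhao et al. [6] established joint normality, estimated the matrix, and found numerically that the eigenvalue condition can fail for smaller biases. Kuznetsova et al. [7] proposed an explicit form of the matrix for independent factors. Zhang [8] and Tao and Zhang [9] designed procedures that avoid variance inflation. We know of no earlier positive lower bound on $R$ that is uniform in both the survival distribution and the number of factors.

We prove such bounds. Minimization removes the part of a subject's log-rank score that is additive in the factors. Without censoring, that score is one minus an exponential variable, whatever the survival model. A sum of independent main effects cannot approximate an exponential variable arbitrarily well unless some factor levels are rare. This limits both the conservativeness of the usual test and the benefit of correcting it.

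We consider two arms, equal allocation and independent factors. The number of subjects always tends to infinity first, with the factors fixed. Section 2 introduces the notation and reduces the problem to two quantities, one describing the design and the other the outcome. Section 3 bounds the first. Section 4 contains the main theorems and the examples that show their sharpness. Proofs are in the Appendix.

## 2. Notations and methods

### 2.1. Notations

Each subject has a vector $\mathbf Z=(Z_1,\dots,Z_M)$ of $M\ge2$ independent factors. Each factor has finitely many levels, at least two, all of positive prevalence. Let $w_z$ be the prevalence of stratum $z$. For subject $i$, let $I_i$ be the treatment indicator and put $\varepsilon_i=2I_i-1$. The imbalance in stratum $z$ after $N$ subjects is $D_N(z)=\sum_{i\le N}\varepsilon_i1\{\mathbf Z_i=z\}$.

Minimization means the procedure studied in [4]. The arm that gives the smaller sum of squared marginal imbalances is chosen with probability $p$, where $1/2<p<1$. Ties are decided by a fair coin. We use two known properties.

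- **(P1)** The marginal imbalances have moments of every order that are bounded in $N$ [5, Theorem 3.1].
- **(P2)** The vector $(N^{-1/2}D_N(z))_z$ converges in distribution to a centered normal vector, and its covariance matrix converges to that of the limit [6, Proposition 2.1].

For a function $f$ on the strata, define

$$\sigma^2(f)=\lim_{N\to\infty}\frac1N E\Big(\sum_{i=1}^N\varepsilon_if(\mathbf Z_i)\Big)^2 .$$

In the notation of [4] this is $G'\,Cov\,G$ with $G_z=\sqrt{w_z}f(z)$.

Call $f$ *additive* if it is a sum of functions of single factors, and an *interaction* if $E\{f(\mathbf Z)\mid Z_j\}=0$ for every $j$. By (P1), adding an additive function to $f$ does not change $\sigma^2(f)$.

### 2.2. Methods

Let $X^*$ and $C$ be the failure and censoring times, $X=\min(X^*,C)$ and $\delta=1\{X^*\le C\}$. The following assumptions describe the null hypothesis $H_0$ and apply throughout.

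*Assumption 1.* The triples $(\mathbf Z_i,X_i^*,C_i)$ are independent and identically distributed. The assignments depend on them only through the factors.

*Assumption 2.* In each stratum $X^*$ is finite and has a density. The censoring time is independent of $(\mathbf Z,X^*)$, and the event fraction $\eta=P(\delta=1)$ is positive.

*Assumption 3.* Either $C=\infty$, which we call complete follow-up, or $C\le\tau$ for a constant $\tau$ with $P(X\ge\tau)>0$.

No model for the effect of the factors is assumed. Let $\Lambda(t)=-\log P(X^*>t)$, so that $\Lambda(X^*)$ is standard exponential. The log-rank score of a subject is $O=\delta-\Lambda(X)$. It satisfies $EO=0$ and $EO^2=\eta$. Put

$$g(z)=E(O\mid\mathbf Z=z),\qquad \psi=E\operatorname{var}(O\mid\mathbf Z),\qquad R=\frac{\psi+\sigma^2(g)}{\eta}.\tag{1}$$

The same definition gives $R=1$ for complete randomization and $R_{\rm str}=\psi/\eta$ for stratified permuted blocks.

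Let $T_L$ be the usual log-rank statistic. Let $T_{RL}$ be the robust statistic, in which the same numerator is divided by a consistent estimator of its null standard deviation. The next proposition is essentially contained in [3, 4]. We include a short proof that also covers complete follow-up.

**Proposition 1.** *For each of these three procedures, $T_L\to N(0,R)$ in distribution under $H_0$. If treatment multiplies the hazard in every stratum by $\exp(\theta/\sqrt N)$, then $T_{RL}\to N(\theta\Delta/\sqrt R,\,1)$, where $\Delta>0$ does not depend on the procedure.*

Thus the two-sided Type I error of $T_L$ tends to $2\Phi(-z_{\alpha/2}/\sqrt R)$. The Pitman efficiency of $T_{RL}$, relative to the log-rank test after complete randomization, is $1/R$.

The additive projection of the score is $a(\mathbf Z)=\sum_jE(O\mid Z_j)$. Define

$$\rho=\frac{E(O-a)^2}{\eta}=1-\frac{Ea^2}{\eta},\qquad 
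\nu=\min\Big\{1,\ \inf_f\frac{\sigma^2(f)}{Ef^2}\Big\},$$

where the infimum is over nonzero interactions. The function $g-a$ is an interaction, and $\eta\rho=\psi+E(g-a)^2$. Hence, under minimization,

$$R\ge\nu\rho.\tag{2}$$

The constant $\nu$ does not depend on the outcome, and $\rho$ does not depend on the allocation rule.

## 3. Covariance of the within-stratum imbalances

We use the term *equal-prevalence binary design* when all factors have two levels of prevalence $1/2$. In that case code the levels by $x_j=\pm1$. For $J\subset\{1,\dots,M\}$ write $x_J=\prod_{j\in J}x_j$ and $\hat f(J)=E(fx_J)$.

**Lemma 1.**

*(a) For minimization on any independent factors, $\nu\ge(1-p)^2$.*

*(b) In the equal-prevalence binary design,*

$$\sigma^2(f)=\sum_{\#J\ge2}\lambda_{\#J}\,\hat f(J)^2,\qquad \lambda_k\le4.\tag{3}$$

*For fixed $p$ and $M\to\infty$, we have $\max_{2\le k\le M-2}|\lambda_k-1|\to0$ and $\nu\to1$.*

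The diagonal form of (3) is also a consequence of Theorem 2 of [4]. The bound in (a) is crude, but it is uniform over designs. If the correlation formula proposed in [4] holds, the simulations reported there for $p=0.9$ and equal prevalence put $\nu$ between 0.94 and 1. Our proofs use neither that formula nor the simulations.

## 4. Lower bounds and the robust test

### 4.1. Complete follow-up

Let

$$\kappa=\int_{-\infty}^{\infty}\frac{\Phi'(x)^2}{1-\Phi(x)}\,dx\approx0.9032,\qquad 1-\kappa^2\approx0.1842 .$$

The extremal example is the Cox model with constant hazards

$$\exp\{-\beta(x_1+\dots+x_M)\},\qquad \beta>0\text{ fixed}.\tag{4}$$

**Theorem 1.** *Consider minimization in the equal-prevalence binary design with complete follow-up. For every survival distribution,*

$$R\ge\nu(1-\kappa^2).$$

*In model (4), with $p$ fixed and $M\to\infty$, we have $R\to1-\kappa^2$ and $R_{\rm str}\to0$. Consequently, the infimum of $R$ over survival distributions tends to $1-\kappa^2$.*

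**Corollary 1.** *In this setting the asymptotic two-sided Type I error of $T_L$ is at least*

$$2\Phi\Big(-z_{\alpha/2}\big/\sqrt{\nu(1-\kappa^2)}\Big).$$

*The supremum of the Pitman efficiency of $T_{RL}$, relative to the log-rank test after complete randomization, tends to $1/(1-\kappa^2)\approx5.43$ as $M\to\infty$. In model (4), the efficiency of $T_{RL}$ after minimization relative to $T_{RL}$ after stratified permuted blocks tends to zero.*

The corollary follows from Theorem 1 and Proposition 1. Its last assertion holds although the log hazard in (4) has no interactions.

### 4.2. Censored data

Put $c_0=\tfrac12-(\log2)^2=0.01954\ldots$. Define $c(\eta)=c_0$ for $\eta\le1/2$, and

$$c(\eta)=\frac1{2\eta}\Big\{c_0+\int_{1/2}^{\eta}\Big(3+\frac{2\log v}{1-v}\Big)dv\Big\}\qquad\text{for }\eta>1/2.$$

For example, $c(0.7)\approx0.077$, $c(0.9)\approx0.145$ and $c(1)=1-\pi^2/12\approx0.178$.

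**Theorem 2.** *Consider minimization in the equal-prevalence binary design, with $p$ fixed.*

*(a) For all survival and censoring distributions satisfying Assumptions 1–3,*

$$R\ge\nu c(\eta)\ge\nu c_0.$$

*There are examples with $\eta=1/2$ and $\limsup_{M\to\infty}R<0.0198$.*

*(b) If follow-up ends at $\tau$ and $t_0=\Lambda(\tau)$, then*

$$R\ge\nu\{1-2t_0(1+t_0)\log(1+1/t_0)\}.$$

*In model (4), with all survivors censored when $\Lambda$ reaches $t_0\le\log2$, we have $R_{\rm str}\to0$ as $M\to\infty$, and*

$$\limsup_{M\to\infty}R\le1-(2-o(1))\,t_0\log(1/t_0)\qquad\text{as }t_0\to0.$$

Part (b) shows that rare events leave little room for the variance correction when $\nu$ is near 1. For $t_0=0.05$ it gives $R\ge0.68\nu$, however strong the factors are.

### 4.3. General numbers of levels and unequal prevalence

**Theorem 3.** *Consider minimization on independent factors with complete follow-up.*

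*(a) There is an absolute constant $C_0$ with the following property. If every level of every factor has prevalence at least $q$, then*

$$R\ge(1-p)^2q^{C_0}$$

*for every $M$ and every survival distribution.*

*(b) Let $0<q<1/2$ and $L=\log\{(1-q)/q\}$. There are examples with binary factors, all levels having prevalence at least $q$, in which $R\to(L/\sinh L)^2$ as $M\to\infty$. This limit is asymptotic to $4q^2\log^2(1/q)$ as $q\to0$.*

Here $q$ refers to the factor levels. The strata themselves may be arbitrarily rare.

The lower bounds in Theorems 1 and 3 use only one property of the outcome: $1-O$ is standard exponential. This remains true when $\Lambda$ is computed separately in analysis strata formed by pooling randomization strata. Both bounds therefore apply to the partially stratified log-rank statistic of [4] as well.

## Discussion

The eigenvalue condition of [4] bounds the variance of the log-rank statistic from above. The bounds given here are from below and do not require that condition. In the equal-prevalence binary design with complete follow-up and many factors, minimization can remove at most about 82% of the variance, and this figure is sharp. Increasing the bias does not change the limit.

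The restriction can be avoided by changing the numerator of the test. For example, the covariate-adjusted statistic of Ye, Shao and Yi [10], with all strata included, removes the between-strata variance under minimization. Both that analysis and our comparison with stratified randomization presuppose many subjects per stratum.

Several constants remain open. For a small fixed $M$, our proved bound on $\nu$ is far below the value suggested by simulation. We have not determined the best function $c(\eta)$ in Theorem 2. The exponent obtained in Theorem 3(a) is very large, while part (b) shows only that it cannot be less than 2.

## Appendix

### Proof of Proposition 1

Let $\hat\Lambda$ be the pooled Nelson–Aalen estimator. The log-rank numerator equals $\frac12\sum_i\varepsilon_i\{\delta_i-\hat\Lambda(X_i)\}$. Put $e_i=\hat\Lambda(X_i)-\Lambda(X_i)$. Then $\sum e_i^2=o_p(N)$. With finite follow-up this follows from uniform consistency on $[0,\tau]$. With complete follow-up, $E\sum e_i^2$ is the total variance $\sum_{l\le N}1/l$ of the exponential order statistics.

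Condition on the strata, the assignments and the unordered outcomes in each stratum. The $e_i$ are then randomly permuted within strata. Thus $\sum\varepsilon_ie_i$ has conditional variance at most $2\sum e_i^2$. Its conditional mean is $\sum_zD_N(z)\bar e_z=o_p(\sqrt N)$, where $\bar e_z$ is the stratum average. We may therefore replace $\hat\Lambda$ by $\Lambda$.

Now

$$\sum_i\varepsilon_iO_i=\sum_i\varepsilon_i\{O_i-g(\mathbf Z_i)\}+\sum_zD_N(z)g(z).$$

Apply the central limit theorem to the first sum conditionally on the strata and assignments. Apply (P2), or its elementary counterpart for the other two procedures, to the second. After division by $\sqrt N$ the limit is $N(0,\eta R)$. The usual variance estimator divided by $N$ tends to $\eta/4$, because the treated fraction of the risk set tends to $1/2$ uniformly wherever $P(X\ge t)$ is bounded away from zero. This proves the first assertion.

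Let $m=\delta-\Lambda_{\mathbf Z}(X)$, where $\Lambda_z$ is the cumulative hazard in stratum $z$. It has mean zero given $(\mathbf Z,C)$. The log likelihood ratio of the local alternative is

$$\theta N^{-1/2}\sum_iI_im_i-\theta^2\eta/4+o_p(1).$$

The same conditional central limit theorem and Le Cam's third lemma give the second assertion, with $\Delta=E(Om)/(2\sqrt\eta)$. Given $(\mathbf Z,C)$, both $O$ and $m$ are nonincreasing in $X^*$, and both are nonconstant whenever an event is possible. Hence $\Delta>0$. ∎

### Proof of Lemma 1

Let $\mathbf D_n$ be the vector of marginal imbalances. The law of the next subject's stratum and assignment depends on the past only through $\mathbf D_n$. Given $\mathbf D_0,\mathbf D_2,\dots,\mathbf D_{2n}$, successive pairs of subjects are therefore independent, and the law of each pair depends only on the states before and after it. The law of total variance gives

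$$\sigma^2(f)\ge\tfrac12\inf_{\mathbf d}E_{\mathbf d}\operatorname{var}\{\varepsilon_1f(\mathbf Z_1)+\varepsilon_2f(\mathbf Z_2)\mid\mathbf D_2\},\tag{A1}$$

where $E_{\mathbf d}$ refers to the procedure started at $\mathbf d$.

**Part (a).** Write $\mathbf Z,\mathbf Z'$ for the two subjects' factors. Let $\mathcal G$ be generated by the unordered pairs $\{Z_j,Z_j'\}$, $j=1,\dots,M$. Given the factors, each of the assignments $(1,1)$ and $(-1,-1)$ has probability at least $(1-p)^2$. For either assignment, $\mathbf D_2$ is determined by $\mathcal G$. Hence (A1) implies

$$\sigma^2(f)\ge(1-p)^2E\operatorname{var}\{f(\mathbf Z)+f(\mathbf Z')\mid\mathcal G\}.$$

Let $f=\sum_{\#J\ge2}f_J$ be the orthogonal (Hoeffding) decomposition of an interaction. Obtain $\tilde{\mathbf Z}$ from $\mathbf Z$ by replacing each $Z_j$ with $Z_j'$ independently with probability $1/2$. Then

$$E\big[E\{f(\mathbf Z)\mid\mathcal G\}^2\big]=Ef(\mathbf Z)f(\tilde{\mathbf Z})=\sum_J2^{-\#J}Ef_J^2.$$

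The variables $f(\mathbf Z)$ and $f(\mathbf Z')$ have the same conditional mean. The expected conditional variance is therefore $\sum_J(2-4\cdot2^{-\#J})Ef_J^2\ge Ef^2$, which proves (a).

**Part (b).** Put $Y_n=\varepsilon_n(1,x_{n1},\dots,x_{nM})$, with coordinates numbered $0,\dots,M$, and $W_n=Y_1+\dots+Y_n$. Define

$$\langle w,y\rangle=Mw_0y_0+\sum_{j=1}^Mw_jy_j,\qquad \|w\|^2=\langle w,w\rangle,\qquad r=2p-1.$$

The marginal imbalances are $(W_{n0}\pm W_{nj})/2$, and their sum of squares is $\|W_n\|^2/2$. Hence

$$P(Y_{n+1}=y\mid W_n=w)=2^{-M-1}\{1-r\operatorname{sgn}\langle w,y\rangle\}.\tag{A2}$$

For a set $J$ of size $k\ge2$, let $S=J$ if $k$ is odd and $S=J\cup\{0\}$ if $k$ is even. Then $\varepsilon_nx_{nJ}=Y_{nS}:=\prod_{j\in S}Y_{nj}$. The kernel (A2) is invariant under a sign change of any coordinate and under permutations of coordinates $1,\dots,M$. Sums corresponding to different sets $S$ are therefore uncorrelated, and their variances depend only on $k$. This gives the expansion in (3).

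We use two standard facts about functions of independent uniform signs $\xi_j$ [11]. Let $\partial_jF$ be half the difference between the values of $F$ at $\xi_j=1$ and $\xi_j=-1$. First,

$$|E\xi_SF|\le E|\partial_jF|\qquad(j\in S).\tag{A3}$$

Second, if $s$ is the sign of an affine function, it is monotone in each coordinate. Together with Bessel's inequality this gives

$$E|\partial_js|=|E\xi_js|,\qquad \sum_j(E|\partial_js|)^2\le1.\tag{A4}$$

Let $\mu_S(w)=E_wY_{1S}$ and $\mu_j=\mu_{\{j\}}$. From (A2)–(A4) and Parseval's identity,

$$w_j\mu_j(w)\le0,\qquad |\mu_S|\le|\mu_j|\quad(j\in S),\qquad \sum_{S\ne\emptyset}\mu_S^2\le1.\tag{A5}$$

*Step 1: the Poisson equation.* As in [5, 6], we approximate the sum by a martingale. Here the solution of the Poisson equation can be bounded explicitly.

Fix $j\in J$, and let $\tau_j$ be the first $n\ge0$ with $W_{nj}=0$. Before that time, $|W_{nj}|$ has conditional mean increment $-|\mu_j(W_n)|$. Hence $E_w\sum_{n<\tau_j}|\mu_j(W_n)|\le|w_j|$. By (A5),

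$$h(w)=E_w\sum_{n<\tau_j}\mu_S(W_n)$$

is well defined and satisfies $|h(w)|\le|w_j|$. Both $h$ and $\mu_S$ are odd in $w_j$.

Let $P$ be the transition operator. The equation $h-Ph=\mu_S$ holds for $w_j\ne0$ by the Markov property. For $w_j=0$, all three terms vanish by symmetry. Consequently,

$$\sum_{n=1}^NY_{nS}=U_N+V_N-h(W_N),$$

where $U_N$ and $V_N$ are martingales with increments $Y_{nS}-\mu_S(W_{n-1})$ and $h(W_n)-Ph(W_{n-1})$. Using $Ph=h-\mu_S$ and telescoping gives

$$EU_N^2=N-\sum_{n<N}E\mu_S(W_n)^2,\qquad EV_N^2\le Eh(W_N)^2+2\sum_{n<N}E|\mu_S(W_n)W_{nj}|.\tag{A6}$$

By (P1), $Eh(W_N)^2$ is bounded. Also,

$$0\le EW_{Nj}^2=N-2\sum_{n<N}E|\mu_j(W_n)W_{nj}|.$$

Thus $EV_N^2\le N+O(1)$, and the triangle inequality gives $\lambda_k\le4$.

*Step 2: orders $2\le k\le M-2$.* For uniform $y$, Khintchine's inequality gives $E|\langle w,y\rangle|\ge\|w\|/\sqrt3$. Therefore $E_w\|W_1\|^2\le\|w\|^2+2M-r\|w\|$, and summation yields

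$$\frac1N\sum_{n<N}E\|W_n\|\le\frac{2M}r.$$

The coordinates $W_{n1},\dots,W_{nM}$ are exchangeable. Average over all pairs $(J,j)$ with $\#J=k$ and $j\in J$, and apply (A5) and the Cauchy–Schwarz inequality inside the expectation. This gives

$$E\mu_S(W_n)^2\le\binom Mk^{-1},\qquad E|\mu_S(W_n)W_{nj}|\le\Big\{M\binom Mk\Big\}^{-1/2}E\|W_n\|.$$

By (A6) and the triangle inequality,

$$|\sqrt{\lambda_k}-1|\le\binom Mk^{-1}+2r^{-1/2}\Big\{M\Big/\binom Mk\Big\}^{1/4}.$$

This tends to zero uniformly over the stated range, since $\binom Mk\ge\binom M2$.

*Step 3: orders $k=M-1,M$.* We apply (A1) from an arbitrary state $w$. Write $F_i=Y_{iS}$. By (A5), $|\mu_S|\le k^{-1/2}$, so $E_w(F_1+F_2)^2\ge2-2k^{-1/2}$.

Let $u=E_w(F_1+F_2\mid Y_1+Y_2)$, so that $|u|\le2$. Let $\bar E$ denote expectation for independent uniform $Y_1,Y_2$. Then

$$E_wu^2=\bar E\{u(F_1+F_2)\mathcal L\},\qquad \mathcal L=(1-rs_1)(1-rs_2),$$

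where $s_1=\operatorname{sgn}\langle w,Y_1\rangle$ and $s_2=\operatorname{sgn}\langle w+Y_1,Y_2\rangle$.

Condition on $Y_1+Y_2$ under $\bar E$. On the coordinates where the two vectors differ, $Y_{1j}=-Y_{2j}=\xi_j$ are independent uniform signs. The product $\langle Y_1,Y_2\rangle$ is fixed, so $s_1$ and $s_2$ are signs of affine functions of $\xi$.

Let $d$ be the number of these coordinates that lie in $S$. Up to sign, each $F_i$ is the product of the corresponding $\xi_j$. We have $|\partial_j\mathcal L|\le2|\partial_js_1|+2|\partial_js_2|$. Average (A3) over the $d$ coordinates and use (A4), or use $\mathcal L\le4$ if $d=0$. The result is

$$|\bar E(F_i\mathcal L\mid Y_1+Y_2)|\le4\max(d,1)^{-1/2}.$$

Hence (A1) gives

$$\lambda_k\ge1-k^{-1/2}-8\bar E\max(d,1)^{-1/2}.$$

Under $\bar E$, $d$ is binomial with parameters $\#S$ and $1/2$, so the right side tends to 1. Together with Step 2, this proves $\nu\to1$. ∎

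The examples below use the following consequence.

**Lemma 2.** *In a sequence of equal-prevalence binary designs with $M\to\infty$, let $p$ and $\eta$ be fixed. Suppose that $E(O-f_M)^2\to0$ for functions $f_M$ of the first $M-2$ factors. Then $R_{\rm str}\to0$ and $R-\rho\to0$.*

*Proof.* Both $\psi$ and $\sum_{\#J\ge M-1}\hat g(J)^2$ are at most $E(O-f_M)^2$. Apply Lemma 1(b) to the identity $\eta(R-\rho)=\sum_{\#J\ge2}(\lambda_{\#J}-1)\hat g(J)^2$. ∎

### Proof of Theorem 1

Put $H(x)=-\log\{1-\Phi(x)\}$ and $\Psi(x)=\int_0^xH(t)\,dt$. The function $\Psi''=H'$ is the normal hazard. It is positive, and it is convex on the whole real line by Sampford [12]. The variable $\zeta=H^{-1}\{\Lambda(X^*)\}$ is standard normal, and $O=1-H(\zeta)$. Integration by parts gives $E\zeta H(\zeta)=EH'(\zeta)=\kappa$.

We first show that every $Y=\sum b_jx_j$ with $\sum b_j^2=1$ satisfies

$$E\Psi(Y)\le E\Psi(\zeta).\tag{A7}$$

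This is the comparison of Eaton [13] and Pinelis [14], and we recall the argument. For real $t$, put $F(y)=\{\Psi(t+y)+\Psi(t-y)\}/2$. Then $F''$ is even and convex, hence nondecreasing on $[0,\infty)$. So $F'(y)/y=\int_0^1F''(sy)\,ds$ is nondecreasing there, and $v\mapsto F(\sqrt v)$ is convex. Jensen's inequality gives $F(b)\le EF(b\zeta)$. Replacing the signs $x_j$ by independent normal variables one at a time proves (A7).

Convexity of $\Psi$ gives $\Psi(Y)\ge\Psi(\zeta)+H(\zeta)(Y-\zeta)$. Taking expectations and using (A7), we obtain $E\{H(\zeta)Y\}\le\kappa$, whatever the dependence between $\zeta$ and $Y$. If $a\ne0$, take $Y=-a/(Ea^2)^{1/2}$. Then $E\{H(\zeta)Y\}=(Ea^2)^{1/2}$. Thus $\rho\ge1-\kappa^2$, and (2) gives the lower bound.

In model (4), $\log X^*=\beta\sum_jx_j+\log E_0$, where $E_0$ is an independent standard exponential variable. Put $s_M=(M-2)^{-1/2}\sum_{j\le M-2}x_j$. The variable $\log X^*/(\beta\sqrt M)$ differs from $s_M$ by $o_p(1)$, and its distribution function converges uniformly to $\Phi$. Therefore $\zeta-s_M\to0$ in probability.

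The function $H$ grows at most quadratically, and each moment of $s_M$ is bounded in $M$. Hence $O-\{1-H(s_M)\}\to0$ in $L^2$. It follows that $Ea^2\ge(EOs_M)^2\to\kappa^2$, so $\rho\to1-\kappa^2$. Lemma 2 gives the limits of $R$ and $R_{\rm str}$. The assertion about the infimum follows because $\nu\to1$. ∎

### Proof of Theorem 2

**Part (a).** Condition on $C$, and put $t=\Lambda(C)$ and $v=1-e^{-t}$. The conditional law of $O$ has mean zero, variance $v$ and quantile function

$$Q(u)=-t+(1+t+\log u)1\{u>1-v\}.$$

The case $v=1$ is obtained as an $L^2$ limit.

The conditional law of $a$ is symmetric, because $a$ is a linear combination of the $x_j$ and $C$ is independent of them. Its quantile function is therefore odd about $1/2$. The quantile coupling minimizes mean squared distance, so

$$E\{(O-a)^2\mid C\}\ge\int_0^1\Big\{\frac{Q(u)+Q(1-u)}2\Big\}^2du=\frac{K(v)}2,$$

where

$$K(v)=v-t^2+1\{v>\tfrac12\}\int_{1-v}^{v}(1+t+\log u)\{1+t+\log(1-u)\}\,du.$$

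For $v\le1/2$, the ratio $K(v)/v=1-t^2/v$ decreases to $2c_0$. For $v>1/2$, the integral has derivative $2(1-v)+2t+2\log v$ with respect to $t$. Hence

$$K'(v)=3+\frac{2\log v}{1-v}.$$

This derivative is increasing and starts at $3-4\log2>2c_0$. Thus $2vc(v)$ is a convex minorant of $K$, and $c(v)\ge c_0$. Since $Ev=\eta$, Jensen's inequality gives $\rho\ge c(\eta)$. Now apply (2).

For the example, let $X^*$ be standard exponential and $C=\log2$. Let the factors be the first $M$ binary digits of the uniform variable $e^{-X^*}$, and let $U$ be the fractional part of $2e^{-X^*}$. Then $U$ is independent of $x_1$, and

$$O+\log2=\{1+\log(1+U)\}1\{x_1=1\}.$$

Direct integration gives $EOx_1=\log2$ and $\operatorname{cov}(O,U)=\frac12(\frac34-\log2)$. Both $x_1$ and $U-1/2$ lie in the closed linear span of the digit signs. Therefore

$$\limsup_M\rho\le1-2(\log2)^2-6\big(\tfrac34-\log2\big)^2<0.0198.$$

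Lemma 2 applies with $f_M=E(O\mid x_1,\dots,x_{M-2})$.

**Part (b).** We adapt the entropy proof of Chang's inequality [15]. The variable $1+O/t_0$ is nonnegative with mean 1. Its entropy is $\mathcal E=E\chi(O/t_0)$, where $\chi(x)=(1+x)\log(1+x)-x$.

For $Y=\sum b_jx_j$ with $\sum b_j^2=1$ and any real $s$, the entropy inequality gives

$$sE(OY)/t_0\le\mathcal E+\log Ee^{sY}\le\mathcal E+s^2/2.$$

Optimizing over $s$ and $Y$ yields $Ea^2\le2t_0^2\mathcal E$.

If $O>0$, then $\delta=1$ and $\chi(O/t_0)\le\chi(1/t_0)$. If $O\le0$, then $\chi(O/t_0)\le-O/t_0\le\Lambda(X)/t_0$. Since $E\Lambda(X)=\eta$,

$$\mathcal E\le\eta(1+1/t_0)\log(1+1/t_0).$$

Together with (2), this proves the lower bound.

In the censored model (4), keep $\zeta$ and $s_M$ from the proof of Theorem 1. Now $\eta=1-e^{-t_0}\le1/2$, and $O$ is a fixed bounded function of $\zeta$ with one discontinuity. Since $\zeta-s_M\to0$ in probability, Lemma 2 applies.

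The variable $O+t_0$ is at least 1 when $\zeta<\Phi^{-1}(\eta)\le0$, and is zero when $\zeta>\Phi^{-1}(\eta)$. Hence

$$\liminf_M(Ea^2)^{1/2}\ge E(-\zeta O)\ge\Phi'\{\Phi^{-1}(\eta)\}.$$

As $t_0\to0$, we have $\eta\sim t_0$, and the right side is asymptotic to $\eta\sqrt{2\log(1/\eta)}$. This gives the upper bound. ∎

### Proof of Theorem 3

**Part (a).** Put $\omega=\Lambda(X^*)$ and $A=-a=\sum_jA_j$, where $A_j=E(\omega-1\mid Z_j)$. The $A_j$ are independent and centered, $EA^2\le1$, and $\rho=E(\omega-1-A)^2$. By Markov's inequality, $\omega-2\le A\le\omega$ with probability at least $1-\rho$. Thus, for $x\ge0$,

$$P(A\ge x)\le e^{-x}+\rho,\qquad P(x\le A<x+3)\ge(e^{-2}-e^{-3})e^{-x}-\rho.\tag{A8}$$

Let $\ell=\lceil\log(2/q)\rceil+2$ and $n=6000\ell$. Suppose, for a contradiction, that $\rho\le0.04e^{-3n}$. Then

$$0.04e^{-x}\le P(x\le A<x+3)\le1.04e^{-x}\qquad(0\le x\le3n).\tag{A9}$$

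Each $A_j$ is at most $\ell$. Indeed, a larger value would have probability at least $q$. Chebyshev's inequality for the other summands would then give $P(A\ge\ell-2)\ge3q/4$, whereas (A8) bounds this probability by $q/2+\rho<3q/4$.

Let $P_t$ have density proportional to $e^{tA}$. By (A9), $A$ takes a value of at least $2n$, so there is a $t>0$ with $E_tA=3n/2$. The summands remain independent under $P_t$.

For $y\le\ell$ we have $y^2(e^{ty}-1)\le\ell y(e^{ty}-1)$. Since $EA_j=0$ and $Ee^{tA_j}\ge1$, this gives $E_tA_j^2\le EA_j^2+\ell E_tA_j$. Therefore $\operatorname{var}_t(A)\le1+3\ell n/2\le2\ell n$, and

$$P_t\{A\notin[n,2n)\}\le8\ell/n=1/750.\tag{A10}$$

Divide $[n,2n)$ into intervals $[x,x+3)$. By (A9), the integral of $e^{tA}$ over such an interval is at most $1.04e^{t(x+3)-x}$. Shift all the intervals to the right by $n$ if $t\ge1$, and to the left by $n$ if $t<1$. In either case, (A9) shows that the integral over the shifted interval is at least $0.04e^{t(x+3)-x-3}$. Summing,

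$$P_t\{A\notin[n,2n)\}\ge\frac{1}{26e^3}P_t\{A\in[n,2n)\}.$$

The left side is therefore greater than $1/524$, contradicting (A10).

Hence $\rho>0.04e^{-18000\ell}$. Since $q\le1/2$, this is at least $q^{C_0}$ for an absolute constant $C_0$. Apply (2) and Lemma 1(a).

**Part (b).** We use the classical independence of the binary digits of an exponential variable [16]. Write a standard exponential $X^*$ as

$$X^*=2LB+\sum_{j=1}^ML2^{1-j}Z_j+V,$$

where $B$ is a nonnegative integer, $Z_j\in\{0,1\}$ and $0\le V<L2^{1-M}$.

The density $e^{-x}$ factorizes, so these variables are independent. The variable $B$ is geometric with ratio $e^{-2L}$, and

$$P(Z_j=1)=\{1+\exp(L2^{1-j})\}^{-1}\in[q,1/2).$$

Take the $Z_j$ as the factors. Then $g$ is exactly additive, so $\sigma^2(g)=0$. By (1),

$$R=\operatorname{var}(2LB)+\operatorname{var}(V)\longrightarrow\frac{4L^2e^{-2L}}{(1-e^{-2L})^2}=\Big(\frac L{\sinh L}\Big)^2.\qquad∎$$
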